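# Learning Chance-Constrained MDPs without Rounding: One Constraint Is Learnable, Two Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent finite-sample guarantees for discounted chance-constrained MDPs (CCMDPs) truncate the horizon and round the safety budget. They compete only with policies that pass the rounded test, and this benchmark can stay far from the true optimum on every grid. We study when the unrounded problem can be learned from a generative model. With one chance constraint, polynomially many samples suffice if the nonzero transition probabilities have a known lower bound, and such a bound is necessary. The sample size does not depend on the costs or the budget, which may be arbitrary real numbers. With two chance constraints, learning is impossible: we give a six-state CCMDP, with a single unknown probability in $[1/3,2/3]$, that no learner solves from finitely many samples. The positive result rests on a stability theorem. Changing all transition probabilities by a factor of at most $1+\beta$ changes the optimal probability of meeting any budget by $O(\beta|\mathcal S|/(1-\gamma))$. We prove it by showing that the associated value martingale has bounded expected total variation over the infinite horizon.

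## 1 Introduction

Safe reinforcement learning usually limits expected cumulative costs [1]. A chance constraint instead limits the probability of an expensive trajectory:

$$\mathbb P_\pi\Big(\sum\nolimits_{t\ge0}\gamma^tc(s_t,a_t)>d\Big)\le\delta .$$

Lu and Yi [2] asked whether this harder constraint also requires more data. For bounded successor support, they obtained upper and lower bounds that agree up to logarithms. Their benchmark, however, is the best policy that satisfies a truncated and rounded constraint. They point out that it need not agree with the original benchmark when probability mass lies just below $d$. For example, when $d=0$ the rounded test rejects every policy on every grid.

The learnability of the original problem is thus left open, and the standard tools do not decide it. Trajectory-level KL bounds diverge as the truncation is removed, because nearby kernels can induce mutually singular laws on infinite trajectories. Perturbation bounds for reachability [3, 4] have no horizon, but they grow with the number of states. Adding the exact remaining budget to the state makes that number infinite. Appendix A discusses earlier work.

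We show that the answer depends on the number of constraints.

**Stability of exact safety probabilities.** The optimal probability of staying within a budget is Lipschitz under relative perturbations of the kernel, with constant $O(|\mathcal S|/(1-\gamma))$ (Theorem 1). This holds uniformly over costs and budgets, with no assumption on densities, atoms or mass near the threshold.

**Polynomial learning for one constraint.** We give a model-based algorithm whose output satisfies the original constraint. It is near-optimal among all history-dependent policies that satisfy this constraint with probability margin $\rho$ (Theorem 2). The budget is neither rounded nor tightened.

**Impossibility for two constraints.** A second constraint makes the problem unlearnable, even with known support, well-conditioned probabilities and unlimited computation (Theorem 3). For several constraints, some relaxation such as the rounding in [2] is therefore statistically necessary.

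## 2 Exact Chance-Constrained Markov Decision Processes

A CCMDP has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$, an unknown kernel $P$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The initial distribution $\mu$, the reward $r:\mathcal S\times\mathcal A\to[0,1]$ and the constraints $(c_i,d_i,\delta_i)_{i\le m}$ are known, with $c_i:\mathcal S\times\mathcal A\to[0,1]$. Write

$$C_i=\sum_{t\ge0}\gamma^tc_i(s_t,a_t),\qquad q_{P,i}(\pi)=\mathbb P_{P,\pi}(C_i>d_i),\qquad J_P(\pi)=\mathbb E_{P,\pi}\sum_{t\ge0}\gamma^tr(s_t,a_t).$$

We omit $i$ when $m=1$. Let $\Pi$ be either all randomized or all deterministic history-dependent policies. Our results hold for both choices. The benchmark is

$$V^\star_\rho=\sup\{J_P(\pi):\pi\in\Pi,\ q_{P,i}(\pi)\le\delta_i-\rho\text{ for all }i\},\tag{1}$$

and we assume that this set is nonempty. A policy is *$(\varepsilon,\rho)$-correct* if $q_{P,i}(\pi)\le\delta_i$ for all $i$ and $J_P(\pi)\ge V_\rho^\star-\varepsilon$. The learner may draw independent successors from any row $P(\cdot\mid s,a)$. Throughout, $O(\cdot)$ hides universal constants only.

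## 3 Exact Bellman Tables

This section concerns one constraint. We define its Bellman table and then state the two estimates on which learning depends.

### 3.1 Safety-Probability Table

Following [5, 6], track the rescaled remaining budget

$$y_{t+1}=(y_t-c(s_t,a_t))/\gamma .$$

Since $\gamma^ty_t=y_0-\sum_{u<t}\gamma^uc(s_u,a_u)$, the events $\{y_t\ge0\}$ decrease to $\{C\le y_0\}$.

A *row family* $\mathcal C$ assigns a nonempty compact set $\mathcal C_{s,a}\subseteq\Delta(\mathcal S)$ to each pair $(s,a)$. A kernel is a family of singletons. A *$\mathcal C$-process* is an adapted sequence $(s_t,y_t,a_t,p_t)$ in which $p_t\in\mathcal C_{s_t,a_t}$ is the law of $s_{t+1}$ given $\mathcal F_t$.

**Definition 1 (Exact safety table).** Set $w^{(0)}(s,y)=\mathbb I\{y\ge0\}$ and

$$w^{(n+1)}(s,y)=\max_{a}\max_{p\in\mathcal C_{s,a}}\sum_{s'}p(s')\,w^{(n)}\Big(s',\frac{y-c(s,a)}\gamma\Big).\tag{2}$$

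The exact safety table is $w_{\mathcal C}=\lim_nw^{(n)}$. A $\mathcal C$-process is *greedy* if $(a_t,p_t)$ always attains the maximum in (2) for $w_{\mathcal C}$.

**Lemma 1 (Basic properties).** The table $w=w_{\mathcal C}$ is a fixed point of (2), and each $w(s,\cdot)$ is the distribution function of a probability measure on $[0,H]$. Along every $\mathcal C$-process, $M_t=w(s_t,y_t)$ is a supermartingale and $\mathbb P(C\le y_0\mid\mathcal F_t)\le M_t$. Along a greedy process, $M_t$ is a martingale and $\mathbb P(C\le y_0)=\mathbb EM_0$.

The proof is in Appendix B. In particular, $w_P(s,y)$ is the optimal probability of meeting budget $y$ from $s$.

### 3.2 Stability under Relative Perturbations

A martingale in $[0,1]$ can have expected variation of order $\sqrt N$ over $N$ steps [7]. The safety process varies much less.

**Proposition 1 (Bounded variation, proof in Appendix C).** Let $M_t=w_{\mathcal C}(s_t,y_t)$ along a $\mathcal C$-process.

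(a) If the process is greedy, then $\mathbb E\sum_{t\ge0}|M_{t+1}-M_t|=O(SH)$.

(b) For any $\mathcal C$-process, let $\mathcal T$ be a random set of at most $N$ times, where $N\ge2$ and $\{t\in\mathcal T\}\in\mathcal F_t$. Then $\mathbb E\sum_{t\in\mathcal T}|M_{t+1}-M_t|=O(SH\log^3N)$.

Call two distributions $p,p'$ *$\beta$-close* if $|p(s)-p'(s)|\le\beta\min\{p(s),p'(s)\}$ for every $s$.

**Theorem 1 (Stability, proof in Appendix D).** There is a universal $K_0\ge1$ such that the following holds with $K=K_0SH$. If, for all $(s,a)$, every member of $\mathcal C'_{s,a}$ is $\beta$-close to a member of $\mathcal C_{s,a}$, then $w_{\mathcal C'}\le w_{\mathcal C}+K\beta$. In particular, kernels with $\beta$-close rows satisfy

$$\sup_{s,y}|w_P(s,y)-w_{P'}(s,y)|\le\frac{K_0\,\beta\,S}{1-\gamma}.$$

**Why one budget is stable.** An agent with extra budget $\sigma$ can imitate another agent, and its surplus then grows as $\sigma\gamma^{-t}$. Along a greedy process, the value of this surplus is a nonnegative supermartingale for every $\sigma$. These inequalities, taken at all scales together, prevent the safety value from oscillating for long. With two budgets, saving on one can mean overspending on the other, and the argument fails.

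## 4 Model-Based Learning with Exact Budgets

### 4.1 Learning with an Adaptive Continuation

**Assumption 1 (Minimum transition probability).** Every nonzero entry of $P$ is at least a known $p_{\min}>0$.

As in [2], we count samples and leave planning to an oracle. Ours evaluates $w_{\mathcal C}$ and solves the finite problem (4).

**Model estimation.** Draw $n$ successors per row and form $\widehat P$. For $j\ge0$, put

$$N_j=2^jn,\qquad \beta_j=\sqrt{\frac{27\log(4S^2A\,2^j/\xi)}{p_{\min}N_j}},\qquad \xi=\frac{\zeta\rho}8,$$

where $\zeta$ is the allowed failure probability. If $\widehat p_j$ is the empirical law of the first $N_j$ observations of a row, its level-$j$ confidence set is

$$\{p\in\Delta(\mathcal S):|\widehat p_j(s')-p(s')|\le\beta_jp(s')/3\text{ for all }s'\}.\tag{3}$$

Let $w_0$ be the table of the level-$0$ family.

**Finite planning problem.** Set $T=\lceil H\log(2H/\varepsilon)\rceil$ and $y_0=d$. Over the first $T$ decisions of policies in $\Pi$, solve

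$$\max_\pi\ \mathbb E_{\widehat P,\pi}\sum_{t<T}\gamma^tr(s_t,a_t)\qquad\text{s.t.}\qquad\mathbb E_{\widehat P,\pi}\,w_0(s_T,y_T)\ge1-\delta+\rho/2.\tag{4}$$

**Continuation.** Reward after time $T$ is negligible, but safety may still be undecided. The returned policy uses its own later transitions to refine its confidence sets. It makes no further calls to the generative model, and its safety guarantee covers this whole trajectory.

**Algorithm 1: Exact-budget learning**

1. Draw $n$ samples per row and construct $\widehat P$ and $w_0$.
2. Solve (4). If it is infeasible, return UNRESOLVED.
3. Return the policy that follows this solution for $T$ steps and then repeats the following.
   - Play a greedy action at $(s_t,y_t)$ for the current row family.
   - Append the observed successor to the list for that row.
   - When the list reaches length $N_j$, the row enters level $j$. Intersect its set with (3), unless the intersection is empty.

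### 4.2 Sample Complexity Guarantees

The next two theorems are proved in Appendices E and F.

**Theorem 2 (One exact constraint is learnable).** There are universal constants $K_1,K_2$ with the following property. Let $m=1$ and $\varepsilon,\rho,\zeta\in(0,1)$, and let Assumption 1 hold. If the total sample size $D=SAn$ satisfies

$$D\ge K_1\frac{SA}{p_{\min}}\left(\frac1{(1-\gamma)^3\varepsilon^2}+\frac{S^4A^2}{(1-\gamma)^2\rho^2}\right)\log^{K_2}\!\Big(\frac{3SAH}{p_{\min}\varepsilon\rho\zeta}\Big),\tag{5}$$

then Algorithm 1 returns an $(\varepsilon,\rho)$-correct policy in $\Pi$ with probability at least $1-\zeta$.

**Theorem 3 (Limits of exact learning).** Take $\varepsilon=1/2$, $\rho=1/16$ and $\delta_i=1/8$.

(a) There is a family of CCMDPs with six states, three actions and two constraints whose members differ only in one row $(p,1-p)$, with $p\in[1/3,2/3]$. All other rows are deterministic, and the set in (1) is always nonempty. No learner that stops almost surely returns an $(\varepsilon,\rho)$-correct policy with probability at least $2/3$ for every $p$.

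(b) For one constraint and $p_{\min}\le1/2$, success probability $2/3$ under Assumption 1 requires at least $1/(3p_{\min})$ samples in the worst case, even with two successors per row.

**Comparison with rounded CCMDP learning.** Benchmark (1) is at least the rounded benchmark of [2]. Their lower bound therefore shows that the exponents of $\varepsilon$ and $\rho$ in (5) are optimal for deterministic policies. Assumption 1 is stronger than bounded support, which does not suffice by Theorem 3(b). Any number of rounded constraints can be added to (4), after increasing $T$ to their horizon, because the transfer bound in Appendix E holds for all events at once. Theorem 3(a) rules out a second exact constraint.

**Comparison with distributional RL.** With one action, $w_P(s,\cdot)$ is the distribution function of the discounted cost. Theorem 1 and a Chernoff bound show that its plug-in estimate has Kolmogorov error at most $\rho$ after $\widetilde O(S^2H^2/(p_{\min}\rho^2))$ samples per state. This covers atomic and singular laws. With several actions, the same number of samples per row estimates the optimal safety probability at every budget simultaneously.

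## 5 Conclusion

Under a lower bound on nonzero transition probabilities, one exact discounted chance constraint has polynomial sample complexity, while two can be unlearnable. The difference comes from a variation bound that holds for a single ordered budget.

**Limitations and Future Directions.** Theorem 2 is statistical: we do not implement the planning oracle, and the returned policy uses unbounded memory. We do not claim that the powers of $S$, $A$ and $H$ in its safety term are optimal. It also remains open whether a policy that never updates its model can achieve the same guarantee.

## Roadmap for the appendix

- Appendix A reviews related work.
- Appendix B proves Lemma 1.
- Appendix C proves the variation bounds, which are the main technical step.
- Appendix D derives stability.
- Appendix E analyzes Algorithm 1.
- Appendix F constructs the hard instances.

## A Related Work

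**Chance constraints and percentile queries.** The closest work is [2], whose trajectory KL argument we use for the first $T$ steps. The threshold recursion is classical [5, 6]. Randour et al. [11] solve known-model discounted percentile queries up to a gap in the thresholds. They also link exact queries to a target discounted-sum problem; see [12] for its stochastic version. The device of forcing an equality through two opposite thresholds comes from this line of work.

**Learning infinite-horizon objectives.** Objectives that are not decided in bounded time can be unlearnable [8], and Theorem 3(b) is an instance of that argument. A minimum transition probability restores learnability of finite-state reachability [9]. Suitably continuous objectives are learnable without it [10]. An exact budget event is discontinuous and generally has no finite-state representation, so neither result applies. At budget zero, Theorem 1 is a finite-state perturbation bound of the kind in [3, 4].

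**Distributional RL.** Return laws can be estimated in Wasserstein and Cramér distance without regularity assumptions [13, 14]. These distances do not control the probability of a prescribed threshold event. The Kolmogorov guarantees in [13] assume densities.

**Proof ideas.** Optimism with doubling updates follows [15]. Bounding sensitivity through the total variation of a value function is similar in spirit to the weight lemma of [16]. Theorem 3(a) uses the tribes function [17], whose ability to detect a small bias with little memory is familiar from the coin problem [18].

## B Proof of Lemma 1

Costs are nonnegative, so $w^{(1)}\le w^{(0)}$, and the iterates decrease. Each is nondecreasing and right-continuous in $y$, equals $0$ for $y<0$, and equals $1$ for $y\ge H$. A decreasing limit preserves these properties. The right side of (2) is Lipschitz in finitely many table entries, so the limit is a fixed point. This gives the supermartingale and martingale statements.

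By induction, $\mathbb P(y_{t+n}\ge0\mid\mathcal F_t)\le w^{(n)}(s_t,y_t)$. Letting $n\to\infty$ gives the upper bound. Finally, $w(s,y)\le\mathbb I\{y\ge0\}$, so under any dynamics

$$\mathbb P(C\le y_0)\ge\limsup_t\mathbb E\,w(s_t,y_t).\tag{6}$$

This gives equality for greedy processes. $\square$

## C Proof of Proposition 1

We reduce the proposition to the following statement about a measure on the line.

**Lemma 2 (Expanding windows).** Let $\nu$ be a probability measure on $[0,H]$ with distribution function $F$. Let $(y_t)$ be an adapted process in $\mathbb R\cup\{+\infty\}$ that is absorbed at $+\infty$. Put

$$W_t(\sigma)=\nu(y_t,y_t+\sigma],\qquad f_t=|F(y_{t+1})-F(y_t)|,$$

with $W_t=0$ and $F(y_t)=1$ after absorption. Suppose that adapted errors $e_t\ge0$ satisfy

$$\mathbb E[W_{t+1}(8\sigma)\mid\mathcal F_t]\le W_t(\sigma)+e_t\tag{7}$$

for every $t$ and every $\mathcal F_t$-measurable $\sigma>0$.

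(a) If all $e_t=0$, then $\mathbb E\sum_tf_t=O(1)$.

(b) If $\mathbb E\sum_te_t\le1$, then $\mathbb E\sum_{t<N}f_t=O(\log^3N)$ for $N\ge2$.

**Step 1: Sample the budget at one state.** In case (a), let $\mathcal T$ contain all times. Fix $s$, and let $\tau_1<\tau_2<\cdots$ be the times in $\mathcal T$ at which $s_t=s$, with $\tau_i=\infty$ once they run out. Put $b=\lceil3H\rceil$, so that $\gamma^{-b}>8$. Fix $i_0\in\{1,\dots,b\}$, and let $Y_i$ be the budget at time $\tau_{i_0+ib}$, or $+\infty$ if this time is infinite. Take $F=w_{\mathcal C}(s,\cdot)$.

Let $\tau<\infty$ and $\tau'$ be consecutive sampled times. The shifted budget $y_t+\sigma\gamma^{-(t-\tau)}$ obeys the same recursion as $y_t$. Hence

$$M_t^\sigma=w_{\mathcal C}\big(s_t,\ y_t+\sigma\gamma^{-(t-\tau)}\big),\qquad t\ge\tau,$$

is a bounded supermartingale with $M_t^\sigma\ge M_t$. Both processes have limits at infinity. When $\tau'<\infty$, the shift at $\tau'$ is at least $8\sigma$. Optional stopping for $M^\sigma$ now gives (7) for $Y$, with error $M_\tau-\mathbb E[M_{\tau'}\mid\mathcal F_\tau]$. These errors vanish in case (a). In general their expectations telescope to at most one.

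**Step 2: Recover one-step increments.** Since $M$ is a supermartingale, $M_{\tau+1}\ge\mathbb E[M_{\tau'}\mid\mathcal F_{\tau+1}]$. Conditionally on $\mathcal F_\tau$, Jensen's inequality gives

$$\mathbb E|M_{\tau+1}-M_\tau|\le2\,\mathbb E(M_\tau-M_{\tau+1})_+\le2\,\mathbb E(M_\tau-M_{\tau'})_+.$$

At most one pair has $\tau<\tau'=\infty$. Lemma 2 bounds the sum over the other pairs. Summing over the $Sb$ choices of $(s,i_0)$ proves both claims. $\square$

### C.1 Windows and shells

Call step $t$ a *rise* if $y_{t+1}>y_t$ and a *fall* if $y_{t+1}<y_t$. Its *size* is $f_t$.

Let $\tau$ be a stopping time and let $\sigma$ be $\mathcal F_\tau$-measurable. Summing (7) gives

$$\mathbb E\Big[\sum_{t>\tau}\nu(y_t+\sigma,y_t+8\sigma]\Bigm|\mathcal F_\tau\Big]\le W_\tau(\sigma)+\mathbb E\Big[\sum_{t\ge\tau}e_t\Bigm|\mathcal F_\tau\Big].\tag{8}$$

If the errors vanish, windows of fixed length are nonnegative supermartingales, so for $\mathcal F_\tau$-measurable $u>0$,

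$$\mathbb P\Big(\sup_{t>\tau}W_t(8\sigma)\ge u\Bigm|\mathcal F_\tau\Big)\le W_\tau(\sigma)/u.\tag{9}$$

Letting $\sigma\to\infty$ in (7) gives

$$\mathbb E[F(y_{t+1})\mid\mathcal F_t]\ge F(y_t)-e_t.\tag{10}$$

We also use that a submartingale $U$ in $[0,u]$ satisfies

$$\mathbb E\sum_t(U_{t+1}-U_t)^2\le u^2,\tag{11}$$

as follows by telescoping $U_t^2$.

A *shell of $y$* is an interval $[y+\sigma,y+2\sigma]$ with $\sigma>0$. Define

$$G(y)=\sup_{\sigma>0}\nu[y+\sigma,y+2\sigma].$$

If $y<y'$, every shell of $y'$ lies in a shell of $y$. Thus **$G$ is nonincreasing**. It equals $1$ for $y\le-H$ and $0$ for $y\ge H$. If $G(y)=0$, then $\nu(y,\infty)=0$.

**Lemma 3 (Anchor).** For $\theta\in(0,1)$ there is an interval $I=[k,k']$ with $\nu(I)\ge\theta$ such that:

- $G(y)\le\theta$ for all $y>k$;
- if $G(y)>\theta$, then $x:=k-y>0$ and $I\subseteq[y+x,y+2x]$.

*Proof.* Let $z=\sup\{G>\theta\}$. If $G(z)>\theta$, take a shell of $z$ of mass greater than $\theta$. Otherwise, take shells of mass greater than $\theta$ of points increasing to $z$. Their lengths are bounded, so a subsequence converges to $I=[z+\sigma,z+2\sigma]$ with $\sigma\ge0$ and $\nu(I)\ge\theta$. In this case, every $y$ with $G(y)>\theta$ is strictly below $z$. Both properties follow in either case. $\square$

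### C.2 Proof of Lemma 2(a)

The total size of the falls exceeds that of the rises by at most one, so it suffices to bound the rises. Steps 1 and 2 prove

$$\mathbb E\sum_tG(y_t)\,\mathbb I\{t\text{ is a rise}\}=O(1).\tag{12}$$

Steps 3 and 4 bound the part of each rise that exceeds $8G(y_t)$.

**Step 1: Count rises by distance to an anchor.** Fix $\theta\in\{1/4,1/8,\dots\}$, its anchor $I=[k,k']$, and the interval $B=\{2\theta<G\le4\theta\}$. Write $x=k-y$ and $\nu_\theta=\nu\{\theta/2\le G\le4\theta\}$. We show that the expected number of rises starting in $B$ is $O(1+\nu_\theta/\theta)$. Multiplying by $4\theta$ and summing then gives (12), because $\sum_\theta\nu_\theta\le4$.

Split $B$ into layers $Q_h=\{y\in B:2^h\le x<2^{h+1}\}$ for $h\in\mathbb Z$. Put $\sigma_h=2^{h-1}$, and let $u_h$ be the mass of $\bigcup_{y\in Q_h}(y,y+\sigma_h]$.

A point $z$ of this union has $2^{h-1}\le k-z<2^{h+1}$, so it belongs to at most two such unions. It also has $k'-k\le2(k-z)$, so two shells of $z$ cover $I$. Thus $\theta/2\le G(z)\le4\theta$, and

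$$\sum_hu_h\le2\nu_\theta.$$

Let $\tau$ be the first visit to $Q_h$. Then $W_\tau(\sigma_h)\le u_h$. Whenever $y_t\in Q_h$, we have $I\subseteq(y_t+\sigma_h,y_t+8\sigma_h]$. By (8), the expected number of later visits to $Q_h$ is at most $u_h/\theta$.

If step $\tau$ is a rise, then $f_\tau+W_{\tau+1}(8\sigma_h)\ge\nu(I)\ge\theta$. By (9), a rise with $f_\tau<\theta/2$ has probability at most $2u_h/\theta$.

Together these cases contribute at most $6\nu_\theta/\theta$. It remains to count first-visit rises of size at least $\theta/2$, which we call *large*.

**Step 2: Count the large rises.** Let $X=\sup_{y\in B}(k-y)$. If $X=\infty$, then $\theta=1/4$, and (10) and (11) give the bound $64$.

Suppose $X<\infty$. At most six layers meet $\{x>X/32\}$, and they contribute at most six first visits. Let $B'=\{y\in B:x\le X/32\}$, $\sigma=X/4$ and $Z_t=W_t(\sigma)$. We claim that

$$2\theta<Z_t\le4\theta\qquad\text{when }y_t\in B'.\tag{13}$$

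For the upper bound, the window lies in $[k-X/32,k+X/4]$. This interval lies in one shell of any point of $B$ with $x>X/2$.

For the lower bound, choose a shell $[y_t+v,y_t+2v]$ of mass greater than $2\theta$, and write $x=k-y_t$. If $v\ge4x$, it is covered by two shells of $y_t+2x>k$, whose total mass is at most $2\theta$. Hence $v<4x$, and the shell lies in the window because $8x\le\sigma$.

Consider a large rise from $B'$, and put $g_t=\nu(y_t+\sigma,y_t+8\sigma]$. There are two cases.

- If $y_{t+1}\ge y_t+2\sigma$, the new window is empty or lies in a shell of $y_{t+1}-\sigma>k$. Then $Z_{t+1}\le\theta<Z_t-\theta$.
- Otherwise $f_t+Z_{t+1}\le W_t(3\sigma)$, so $Z_{t+1}\le Z_t-\theta/2+g_t$.

Apply (8) at the first visit to $B'$ and use (13). The expected number of visits to $B'$ with $g_t\ge\theta/4$ is at most $17$. Every other large rise from $B'$ increases the submartingale $(4\theta-Z_t)_+$ by at least $\theta/4$. By (11), there are at most $256$ of these in expectation. This proves (12).

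**Step 3: Count long crossings of a level.** The jump to $+\infty$ has size at most one, so we ignore it. A rise from $y$ to a finite $y'$ is a *long crossing* of $\ell\in(0,1]$ if

$$F(y)<\ell\le F(y')-8G(y).$$

The size of a rise is at most $8G(y)$ plus the Lebesgue measure of the levels it crosses in this sense. Let $L(\ell)$ count the long crossings of $\ell$. By (12), it suffices to prove $\int_0^1\mathbb EL(\ell)\,d\ell=O(1)$.

Fix $\ell$, and let $t_1<t_2<\cdots$ be its long crossings. Put

$$z_i=y_{t_i},\qquad D_i=y_{t_i+1}-z_i,\qquad \theta_i=G(z_i)>0.$$

Each $t_i+1$ is a stopping time, and $W_{t_i+1}(D_i)\le\theta_i$. If $t_{i+1}$ exists, call $i$ a *return* when $z_{i+1}>z_i-D_i$, and an *escalation* otherwise.

At a return, $t_{i+1}>t_i+1$ and

$$W_{t_{i+1}}(8D_i)\ge F(z_i+D_i)-F(z_{i+1})\ge8\theta_i.$$

By (9), a return has probability at most $1/8$ given $\mathcal F_{t_i+1}$. At an escalation, monotonicity gives

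$$\theta_{i+1}\ge G(z_i-D_i)\ge\nu(z_i,z_i+D_i]\ge8\theta_i.$$

Since $G\le1$, a run of $j$ escalations starting at $i$ forces $G(z_i-D_i)\le8^{1-j}$. Such a run is therefore possible only if $\ell$ belongs to the deterministic set

$$E_j=\bigcup\Big\{\big(F(y),F(y+D)\big]:\ D>0,\ \ \nu(y,y+D]\ge8G(y),\ \ G(y-D)\le8^{1-j}\Big\}.$$

Suppose $\ell\notin E_j$. In each successive group of $j$ crossings, the conditional probability of no return is at least $(7/8)^j$. On that event, the sequence ends within the group. Hence

$$\mathbb EL(\ell)\le j(8/7)^j\qquad\text{for }\ell\notin E_j.\tag{14}$$

**Step 4: Bound the exceptional levels.** Let $j\ge2$, $\eta=8^{1-j}$ and $z=\inf\{G\le\eta\}$, which is finite. Put $U_h=(z+2^h,z+2^{h+2}]$. Three shells of $z+2^{h-1}$ cover $U_h$, so $\nu(U_h)\le3\eta$.

Take a pair $(y,D)$ from the definition of $E_j$. Then $D\le y-z$. Choose $h$ with $2^h\le y-z<2^{h+1}$, and *mark* this $h$. We have $(y,y+D]\subseteq U_h$. For $h'\ge h+2$, three shells of $y$ cover $U_{h'}$, so

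$$\nu(U_{h'})\le3G(y)\le\tfrac38\,\nu(U_h).$$

The masses of the marked intervals thus decrease geometrically within each parity class. It follows that

$$|E_j|\le\sum_{h\text{ marked}}\nu(U_h)\le\frac{2\cdot3\eta}{1-3/8}\le10\cdot8^{1-j}.$$

The sets $E_j$ decrease to a null set. With $E_0=(0,1]$, inequality (14) gives

$$\int_0^1\mathbb EL(\ell)\,d\ell\le\sum_{j\ge1}|E_{j-1}|\,j(8/7)^j=O\Big(\sum_{j\ge1}j\,7^{-j}\Big)=O(1).\qquad\square$$

### C.3 Proof of Lemma 2(b)

All sums run over $t<N$. Put $V=\mathbb E\sum f_t\le N$ and $L=\lceil\log_2N\rceil$.

**Step 1: Partition the line.** The *light piece* is $\{G\le2^{-L}\}$. For each $\theta\in\{2^{-1},\dots,2^{-L}\}$, take its anchor $I=[k,k']$. Put $B=\{\theta<G\le2\theta\}$, $x=k-y$ and $X=\sup_Bx$. The *outer piece* is $\{y\in B:x>X/4\}$.

On the rest of $B$, the function $F$ varies by at most $2\theta$. Indeed, if $X<\infty$, the rest lies in one shell of a point of $B$ with $x>X/2$. If $X=\infty$, then $2\theta=1$. Divide the rest into $O(L)$ intervals, the *inner pieces*, on each of which $F$ varies by at most $\theta/(4L)$. There are $O(L^2)$ pieces in total.

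**Step 2: Bound moves between pieces.** Fix $\ell\in[0,1]$. Define $\phi$ by $\phi(\ell)=\phi'(\ell)=0$ and $\phi''(v)=1/(|v-\ell|+1/N)$. On $[0,1]$, both $\phi$ and $|\phi'|$ are at most $\log(N+1)$.

By (10), the absolute conditional drifts of $F(y_t)$ have expected sum at most $1+2\,\mathbb E\sum e_t\le3$. Telescoping $\phi(F(y_t))$ shows that its nonnegative first-order Taylor remainders have expected sum at most $4\log(N+1)$. If $\ell$ lies between $F(y_t)$ and $F(y_{t+1})$, the remainder is at least

$$\frac{f_t^2}{2(f_t+1/N)}\ge\frac{f_t-1/N}2.$$

Such moves therefore have expected total size $O(L)$. Apply this with $\ell$ equal to the value of $F$ at each boundary point. Moves between pieces, together with the jump to $+\infty$, contribute $O(L^3)$.

**Step 3: Bound falls within light and outer pieces.** Let $Q$ be such a piece, and suppose $G\le\theta'$ on $Q$. Suppose $y_t\in Q$ and $\sigma=y_t-\inf Q>0$; if $\sigma=0$, no fall within $Q$ is possible. A fall within $Q$ has size at most $W_{t+1}(\sigma)$. By (7), its conditional expected contribution is at most

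$$W_t(\sigma/8)+e_t\le G(y_t-\sigma/8)+e_t\le\theta'+e_t.$$

The light piece thus contributes at most $N2^{-L}+1\le2$.

In an outer piece, $I\subseteq(y_t+X/4,y_t+2X]$. By (8), this piece is visited at most $1+2/\theta$ times in expectation. Since $\theta'=2\theta$, it contributes $O(1)$.

**Step 4: Bound rises within inner pieces.** Fix $\theta$ and its anchor, and let $R_t$ indicate a rise with $G(y_t)>\theta$. Put $x_t=k-y_t$. Let $Z_t=W_t(x_t/2)$ if $y_t<k$, and $Z_t=0$ otherwise. We claim that

$$Z_{t+1}+\theta R_t\le f_t+W_{t+1}(4x_t)\,\mathbb I\{y_t<k\}.\tag{15}$$

If $R_t=1$, the right side is the mass of $(y_t,y_{t+1}+4x_t]$. This interval contains both $I$ and the window defining $Z_{t+1}$, which are disjoint.

Suppose $R_t=0$. We may assume $y_{t+1}<k$. If $(y_{t+1}+k)/2\le y_t$, then $Z_{t+1}\le f_t$. Otherwise $0<x_{t+1}<2x_t$, and $Z_{t+1}\le W_{t+1}(4x_t)$. This proves (15).

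By (7), the last term of (15) has conditional mean at most $Z_t+e_t$. Summing gives $\theta\,\mathbb E\sum R_t\le V+2$. Rises within the inner pieces for $\theta$ therefore contribute at most $(V+2)/(4L)$. Over all $\theta$, they contribute at most $(V+2)/4$.

**Step 5: Combine the estimates.** Let $\chi=1$ on light and outer pieces and $\chi=-1$ on inner pieces. Put $\psi(y)=\int_{(-\infty,y]}\chi\,d\nu$. A move not covered by Steps 2–4 satisfies $f_t=\psi(y_{t+1})-\psi(y_t)$. Every move satisfies $f_t\le\psi(y_{t+1})-\psi(y_t)+2f_t$. Summing gives

$$V\le1+O(L^3)+(V+2)/2,$$

so $V=O(L^3)$. $\square$

## D Proof of Theorem 1

Proposition 1(a) controls infinitesimal perturbations. We add geometric stopping so that this control can be integrated.

**Step 1: Interpolate between the families.** Fix $\kappa\in(0,1)$, and add an absorbing zero-cost state $\dagger$. For $\lambda\in[0,1]$, consider the family with rows

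$$(1-\kappa)\big((1-\lambda)p+\lambda p'\big)+\kappa\,\delta_\dagger,$$

where $(p,p')$ ranges over the $\beta$-close pairs in $\mathcal C_{s,a}\times\mathcal C'_{s,a}$. Denote its table by $w^\lambda$. Since $w^\lambda(\dagger,y)=\mathbb I\{y\ge0\}$, induction in (2) gives, on the original states,

$$w_{\mathcal C'}\le w^1,\qquad w^0\le w^{(n)}_{\mathcal C}+n\kappa\quad\text{for every }n.\tag{16}$$

**Step 2: Compare nearby parameters.** At each $(s,y)$, choose an action and a pair $(p,p')$ that are greedy for $w^{\lambda+h}$. These choices define two Markov chains, with rows $q'$ at parameter $\lambda+h$ and $q$ at parameter $\lambda$. Their rows are $h\beta$-close. Writing $y'$ for the updated budget, put

$$v(s,y)=\sum_{s'}q'(s')\,\big|w^{\lambda+h}(s',y')-w^{\lambda+h}(s,y)\big|.$$

The process $w^{\lambda+h}(s_t,y_t)$ has zero drift under $q'$. Its drift under $q$ is therefore at least $-h\beta v(s_t,y_t)$. Lemma 1 and (6) give

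$$w^\lambda(s,y)\ge w^{\lambda+h}(s,y)-h\beta\,\mathbb E_q\sum_tv(s_t,y_t).$$

For a suitable $K_0$, Proposition 1(a) gives $\mathbb E_{q'}\sum_tv(s_t,y_t)\le K$. Moreover, $v\le1$, $v$ vanishes at $\dagger$, and the $t$-step likelihood ratio is at most $(1+h\beta)^t$. Hence

$$\mathbb E_q\sum_tv(s_t,y_t)\le K+\sum_t(1-\kappa)^t\big((1+h\beta)^t-1\big)=K+o(1)$$

as $h\to0$, uniformly in $\lambda$, $s$ and $y$.

**Step 3: Pass to the limit.** Summing over increasingly fine partitions of $[0,1]$ gives $w^1\le w^0+K\beta$. In (16), let $\kappa\to0$ and then $n\to\infty$. $\square$

## E Proof of Theorem 2

For suitable $K_1$ and $K_2$, condition (5) implies

$$\beta_0\sqrt T\le\min\Big\{\frac\rho8,\frac\varepsilon{4H}\Big\},\qquad SAK\beta_0\log^4(SAKn)\le c_0\rho,\tag{17}$$

where $c_0$ is any prescribed universal constant. Also, $\beta_j\le\beta_0\sqrt{(j+1)2^{-j}}\le1$.

**Step 1: Establish row coverage.** Give each row an infinite list of independent successors. The generative model supplies the first $n$ entries, and the continuation consumes the later ones. The first $T$ steps use separate randomness.

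Let $\mathcal G$ be the event that every true row belongs to (3) at every level. The multiplicative Chernoff bound gives

$$\mathbb P(\mathcal G^c)\le\sum_{j\ge0}2S^2A\,e^{-N_jp_{\min}\beta_j^2/27}=\xi.$$

By Markov's inequality, with probability at least $1-\zeta$ the generative data satisfy $\mathbb P(\mathcal G^c\mid\text{data})\le\rho/8$. Fix such data. In particular, the level-$0$ family contains $P$.

Any two members of a set (3) are $\beta_j$-close, because $(1+\beta_j/3)/(1-\beta_j/3)\le1+\beta_j$.

**Step 2: Decompose the continuation loss.** Start the continuation at an arbitrary $(s,y)$ and reset time to zero. Let $w_t$ be its current table. Let $\tau$ be the first time a newly computed set (3) excludes the true row, so $\mathbb P(\tau<\infty)\le\rho/8$.

Write $j(t)$ for the level of the row used at time $t$, and put

$$g_t=|w_t(s_{t+1},y_{t+1})-w_t(s_t,y_t)|.$$

For $t<\tau$, the greedy row is $\beta_{j(t)}$-close to the true row. Therefore

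$$\mathbb E[w_t(s_{t+1},y_{t+1})\mid\mathcal F_t]\ge w_t(s_t,y_t)-\beta_{j(t)}\,\mathbb E[g_t\mid\mathcal F_t].$$

Up to and including time $\tau$, updating a row from level $j$ lowers the table by at most $K\beta_j$, by Theorem 1. Telescoping up to $\tau$ and arguing as in (6) gives

$$\mathbb P(C\le y)\ge w_0(s,y)-\frac\rho8-\sum_{j\ge0}\beta_j(SAK+\Phi_j),\qquad \Phi_j:=\mathbb E\sum_{t<\tau,\ j(t)=j}g_t.\tag{18}$$

**Step 3: Bound the variation at each level.** At most $N=SAN_j$ steps have level $j$. Choose $j'=O(\log(KN))$ with $K\beta_{j'}\le1/N$. Cut the time before $\tau$ after each update that raises a row to a level at most $j'$. This creates at most $SAj'+1$ stretches.

Consider a stretch starting at time $u$. Only rows already at level $j'$ or higher change within it. Theorem 1 gives $0\le w_u-w_t\le1/N$ throughout the stretch. Replacing $w_t$ by $w_u$ in $g_t$ thus changes the total over all level-$j$ steps by at most one.

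The family at time $u$ contains $P$. Proposition 1(b) therefore applies to the fixed table $w_u$ under the true dynamics, conditionally on $\mathcal F_u$. Each stretch contributes $O(K\log^3N)$, so

$$\Phi_j=O\big(SAK\log^4(SAKN_j)\big).$$

The sum in (18) is then $O(SAK\beta_0\log^4(SAKn))$, which is at most $\rho/8$ by (17). From every $(s,y)$, the continuation satisfies

$$\mathbb P(C\le y)\ge w_0(s,y)-\rho/4.\tag{19}$$

**Step 4: Transfer the finite problem.** Each row satisfies $\mathrm{KL}(\widehat P_{s,a}\|P_{s,a})\le\chi^2(\widehat P_{s,a}\|P_{s,a})\le\beta_0^2$. As in [2], the chain rule and Pinsker's inequality bound the total variation between the two $T$-step trajectory laws by $\beta_0\sqrt T$. This holds for all policies simultaneously.

Let $\pi$ belong to the set in (1). Lemma 1 gives $\mathbb E_{P,\pi}w_0(s_T,y_T)\ge1-\delta+\rho$. By (17), $\pi$ is feasible for (4), so the algorithm returns a policy $\widehat\pi$. Applying (19) at time $T$ gives

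$$1-q_P(\widehat\pi)\ge\mathbb E_{\widehat P,\widehat\pi}\,w_0(s_T,y_T)-\rho/8-\rho/4\ge1-\delta.$$

For every policy, the truncated returns under $P$ and $\widehat P$ differ by at most $\varepsilon/4$. The reward after time $T$ lies in $[0,\varepsilon/2]$. Optimality in (4) now gives $J_P(\widehat\pi)\ge J_P(\pi)-\varepsilon$. Taking the supremum over $\pi$ proves correctness. The continuation is deterministic, so $\widehat\pi\in\Pi$ for either choice of $\Pi$. $\square$

## F Proof of Theorem 3

Both families begin at a zero-cost state `init`. There the agent may *decline*, earning nothing and moving to an absorbing zero-cost state `out`. It may instead *accept* and earn reward one. There are no other rewards, so a policy's return equals its acceptance probability $\lambda$. Declining is safe, so the set in (1) is nonempty.

**Step 1: Build a machine that tests a coin.** For part (a), take $\gamma=1/5$ and actions $\{0,1,2\}$. At `init`, action $0$ declines. The other actions accept and move to `run`. The remaining transitions are as follows.

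| State | Action 0 | Action 1 | Action 2 |
|---|---|---|---|
| `run` | `run` with probability $p$, otherwise `dead` | `done` | `fail` |
| `dead` | `dead` | `run` | `fail` |
| `done` | `done` | `done` | `run` |
| `fail` | `fail` | `fail` | `fail` |

For $k\ge1$, let *test $k$* be the action word consisting of $3k2^k$ copies of $0^k1$, followed by a single $2$. Started at `run`, it returns to `run` if some copy sees $k$ consecutive successes of the coin. Otherwise it ends at `fail`. Let $\omega_1\omega_2\cdots$ be the concatenation of all the tests.

At $p=1/2$, the probability that some test fails is at most $\sum_{k\ge1}e^{-3k}<1/16$. At $p<1/2$, test $k$ passes with probability at most $3k(2p)^k$, which tends to zero. In that case some test fails almost surely.

**Step 2: Enforce the tests with two budgets.** At `run`, `dead` and `done`, set $c_1(s,a)=a/3$. At `fail`, set $c_1=1$. On these four states, put $c_2=1-c_1$. Choose

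$$d_1=\sum_{t\ge1}5^{-t}\omega_t/3,\qquad d_2=\tfrac14-d_1.$$

After acceptance, $C_1+C_2=1/4$, so both budgets are met exactly when $C_1=d_1$. If the costs first differ from $\omega_t/3$ at time $t$, this changes $C_1$ by at least $5^{-t}/3$. All later costs can compensate by at most $5^{-t}/4$. Thus both budgets are met exactly when the actions spell $\omega$ and `fail` is never reached.

At $p=1/2$, following $\omega$ shows that $V_\rho^\star=1$. Every correct policy therefore has $\lambda\ge1/2$.

At $p<1/2$, almost every accepted trajectory violates a budget, under any policy. Hence $q_{P,1}+q_{P,2}\ge\lambda$, and every correct policy has $\lambda\le1/4$.

**Step 3: Rule out every learner.** Suppose a learner stops almost surely and succeeds with probability at least $2/3$ at $p=1/2$. For some finite $D$, it then has probability at least $3/5$ of stopping within $D$ samples and returning a policy with $\lambda\ge1/2$. This probability is continuous in $p$. It therefore exceeds $1/2$ at some $p\in[1/3,1/2)$, where every such output is incorrect. This proves (a).

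**Step 4: Show that $p_{\min}$ is needed.** For part (b), take $d=0$. Acceptance leads to a zero-cost state that loops with probability $1-p$ and otherwise moves to an absorbing state of cost one.

At $p=0$, correctness requires $\lambda\ge1/2$. At $p=p_{\min}$, the violation probability equals $\lambda$, so correctness requires $\lambda\le1/8$. Both kernels satisfy Assumption 1. Their $D$-sample transcripts are within total variation $Dp_{\min}$, so success probability $2/3$ on both forces $Dp_{\min}\ge1/3$. $\square$
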